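# The Evidence in Bayesian Inverse Problems: Convex Priors Have One-Dimensional Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the normalizing constant in Bayes' rule can be computed from the one-dimensional marginals of a convex (log-concave) prior. For every convex prior on a separable Banach space and every Lipschitz potential, we bound it on both sides by a variational problem whose regularizer is the Cramér transform of the prior. The factors multiplying the regularizer can be taken arbitrarily close to one, and the remaining error depends on the prior only through its mean radius. Consequences include a non-asymptotic, dimension-free large deviation principle for all convex measures, a comparison of strong and weak tails with leading constant $1+\varepsilon$, and the exact range of exponential integrability of the norm.

## 1. Introduction

Suppose that an unknown $u$ in a Banach space $X$ is to be recovered from noisy data $y$. A prior $\mu$ and a likelihood potential $\Phi=\Phi(\cdot\,;y)$ define the posterior
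$$
\frac{d\mu^y}{d\mu}(u)=\frac1Z e^{-\Phi(u)},\qquad Z=\int_X e^{-\Phi}\,d\mu .
$$
The constant $Z$ is called the *evidence*. The posterior exists only if $0<Z<\infty$, and $1/Z$ enters the usual stability estimates [19].

Hosseini and Nigam [10] prove well-posedness when $\int e^{\kappa\|u\|}d\mu<\infty$ for a constant $\kappa$ that is large compared with the growth of $\Phi$. Every convex prior admits some $\kappa>0$, but they point out that they know of no general way to estimate it [10, §4.5].

Their integral is itself an evidence, with potential $-\kappa\|u\|$. The evidences that are easy to compute are those of *linear* potentials, since each involves a single one-dimensional marginal. This suggests a question: **for a convex prior, do the evidences of linear potentials predict those of all Lipschitz potentials?**

We show that they do. Let $m$ be the mean of $\mu$, and put
$$
\Lambda(\theta)=\log\int e^{\theta(u)}d\mu(u),\qquad 
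R(x)=\sup_{\theta\in X^*}\{\theta(x)-\Lambda(\theta)\},\qquad 
M=\int\|u-m\|\,d\mu(u).
$$
The convex function $R$ is the *Cramér transform* of $\mu$. Our main result, Theorem 3.4, implies that for every $\alpha$-Lipschitz $\Phi\ge0$, convex or not,
$$
V-2\sqrt{V\alpha M}\ \le\ -\log Z\ \le\ V+4\sqrt{V\alpha M}+2\alpha M,
\qquad V=\inf_X(\Phi+R). \tag{1.1}
$$
Similarly, $R$ determines the logarithmic probability of any rare Borel set up to a factor $1+O(\delta)$, once the set is enlarged or shrunk by $M/\delta^2$ (Corollary 3.6).

For Gaussian measures, such estimates follow from the Cameron–Martin formula and an inequality of Tsirelson, McMullen and Vitale [20]. For product measures they belong to the theory of nonlinear large deviations [7, 9, 3], where the closest result is Augeri's dimension-free bound [2]. Shift estimates for Besov-type priors appear in [1]. These arguments use translations or independent coordinates, which the definition of a convex measure does not supply.

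For general convex measures, earlier work mainly concerns comparisons up to universal factors. It includes Paouris' inequality [18], the conjectures on infimum convolution and on weak and strong moments [12, 11], and the dual Sudakov program [16]. The Cramér transform is compared with half-space depth in [5, 17], and it is used as a regularizer in the method of maximum entropy on the mean [13].

The closest recent work is Zhang's preprint [22] on weak and strong moments of log-concave measures, which also uses exponential moments of linear functionals. We have seen only parts of it, and it may overlap with Theorem 3.1 and Corollary 4.2. We claim no novelty for comparisons up to universal factors. To our knowledge, Theorems 3.2 and 3.3, and the two-sided estimates with factors tending to one, are new.

Three examples illustrate the question.

**Example 1 ($\ell^1$-regularization).** A Laplace prior on $\mathbb R^n$ is usually paired with its negative log-density, the $\ell^1$ norm. Its Cramér transform is instead
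$$
R(x)=\sum_k\varrho(x_k),\qquad \varrho(t)=\sqrt{1+t^2}-1-\log\frac{1+\sqrt{1+t^2}}2 .
$$
We will see that (1.1) is false with the $\ell^1$ norm in place of $R$.

**Example 2 (porous medium flow).** The prior of [10, §4.5] is a rescaling of $\sum_k k^{-2}\xi_k\psi_k$. Here the $\psi_k$ are wavelets and each $\xi_k$ is a difference of two independent $\mathrm{Gamma}(2,1)$ variables. The rescaling depends on the unknown $\kappa$, which we will compute.

**Example 3 (exponential tails without convexity).** Choose $n\ge1$ with probability proportional to $e^{-n}$. Let $u=nv$, where $v$ is uniform on a set of $\lceil e^{n^2}\rceil$ orthonormal vectors in $\ell^2$. This prior has exponential tails, but no linear functional detects their rate.

Section 2 proves an information inequality for convex measures. Section 3 derives the main estimates from it. Section 4 gives applications and returns to the examples.

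### 1.1. Key definitions

Throughout, $X$ is a real separable Banach space and $\mu$ is a Borel probability measure on $X$ that is not a point mass. We assume that $\mu$ is *convex*:
$$
\mu(sA+(1-s)B)\ge\mu(A)^s\mu(B)^{1-s}\qquad\text{for compact }A,B\text{ and }0<s<1.
$$
We write $m_\nu$ for the mean of a probability measure $\nu$ and $D(\nu)$ for its relative entropy with respect to $\mu$. Mutual information is denoted by $I(Y;W)$.

A function is *cylindrical* if it depends on finitely many continuous linear functionals. It is *polyhedral* if it is a maximum of finitely many continuous affine functions. By separability, every continuous convex function is an increasing limit of polyhedral ones. For $L>1$ we put
$$
K_L=\Big(\frac{L+1}{L-1}\Big)^2=1+\frac{4L}{(L-1)^2}.
$$

## 2. Convex measures and partitions of unity

We use three groups of standard facts.

**(F1)** Finite-dimensional linear images of $\mu$ have log-concave densities on affine subspaces, and $e^{\kappa\|u\|}$ is integrable for small $\kappa>0$. If real random variables $\xi_n$ with convex laws tend to zero in probability, then $\mathbb Ee^{t|\xi_n|}\to1$ for every $t$. These follow from Borell's characterization and Borell's lemma [4]. Also, $\mu(\theta\ge\theta(m))\ge1/e$ for all $\theta\in X^*$ [15].

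**(F2)** Let $f_0,f_1,f$ be bounded, nonnegative, continuous and cylindrical. If $f(sy+(1-s)x)\ge f_1(y)^sf_0(x)^{1-s}$ for all $x,y$, then
$$
\int f\,d\mu\ge\Big(\int f_1\,d\mu\Big)^s\Big(\int f_0\,d\mu\Big)^{1-s}.
$$
This is the Prékopa–Leindler inequality for a finite-dimensional image of $\mu$.

**(F3)** Gibbs' inequality states that $\int f\,d\nu\le D(\nu)+\log\int e^f d\mu$ for $f\in L^1(\nu)$. If $D(\nu)<\infty$, it follows that $\nu$ has a finite first moment and $R(m_\nu)\le D(\nu)$. Testing with $\nu\propto e^\theta 1_{\{\|u\|\le n\}}\mu$ gives
$$
\Lambda(\theta)=\sup_{D(\nu)<\infty}\{\theta(m_\nu)-D(\nu)\}.
$$
Note also that $R\ge0$ and $R(m)=0$.

**Lemma 2.1.** *Let $G:X\to\mathbb R$ be continuous and convex, with $G(m_\nu)\le D(\nu)$ whenever $D(\nu)<\infty$. If $\theta$ is a subgradient of $G$ at $x$, then $G(x)\le\theta(x)-\Lambda(\theta)$. In particular, $G\le R$.*

*Proof.* We have $\theta(m_\nu)-D(\nu)\le\theta(m_\nu)-G(m_\nu)\le\theta(x)-G(x)$. Take the supremum over $\nu$. ∎

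A *partition* is a finite family $g=(g_c)$ of strictly positive, continuous, cylindrical functions with sum one. For a probability measure $\sigma$, define its *masses*, *pieces* and *information* by
$$
\pi_c=\int g_c\,d\sigma,\qquad \sigma_c=\frac{g_c\,\sigma}{\pi_c},\qquad I_\sigma(g)=\sum_c\int g_c\log\frac{g_c}{\pi_c}\,d\sigma .
$$
Thus $I_\sigma(g)=I(Y;C)$ when $Y\sim\sigma$ and $\mathbb P(C=c\mid Y)=g_c(Y)$. Expanding logarithms gives
$$
\sum_c\pi_cD(\sigma_c)=D(\sigma)+I_\sigma(g). \tag{2.1}
$$
If a further partition $g^c=(g^c_i)_i$ is given for each $c$, the same calculation gives
$$
I_\sigma\big((g_cg^c_i)_{c,i}\big)=I_\sigma(g)+\sum_c\pi_cI_{\sigma_c}(g^c). \tag{2.2}
$$

**Definition 2.2.** Let $D(\nu)<\infty$ and $\ell>1$. Partitions $g,h$ with the same index set are *$\ell$-matched* if $\int g_c\,d\nu=\int h_c\,d\mu$ for all $c$, and if for each $s\in(0,1)$ there is a partition $q$ such that, for all $c,x,y$,
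$$
q_c(sy+(1-s)x)\ge g_c(y)^\omega h_c(x)^{1-\omega},\qquad \omega=\frac{\ell s}{\ell s+1-s}. \tag{2.3}
$$
For such a pair, $\pi_c$ denotes the common masses, $\nu_c=g_c\nu/\pi_c$, and $\mu_c=h_c\mu/\pi_c$.

The next lemma is the main use of convexity.

**Lemma 2.3.** *If $g,h$ are $\ell$-matched, then*
$$
I_\nu(g)\le I_\mu(h)+\frac{D(\nu)}{\ell-1}.
$$

*Proof.* Divide (2.3) by $\pi_c$ and apply (F2):
$$
\log\int\frac{q_c}{\pi_c}d\mu\ \ge\ s\log\int\Big(\frac{g_c}{\pi_c}\Big)^{\omega/s}d\mu+(1-s)\log\int\Big(\frac{h_c}{\pi_c}\Big)^{(1-\omega)/(1-s)}d\mu .
$$
By Gibbs' inequality for $\nu_c$ and $\mu_c$, the right side is at least
$$
\omega\int\log\frac{g_c}{\pi_c}\,d\nu_c-sD(\nu_c)+(1-\omega)\int\log\frac{h_c}{\pi_c}\,d\mu_c-(1-s)D(\mu_c).
$$
Multiply by $\pi_c$ and sum. The sum on the left is at most zero, by Jensen's inequality and $\sum_c q_c=1$. Using (2.1) on the right, we obtain
$$
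0\ge(\omega-s)\big(I_\nu(g)-I_\mu(h)\big)-sD(\nu).
$$
Divide by $s$ and let $s\to0$, noting that $(\omega-s)/s\to\ell-1$. ∎

### 2.1. Construction of matched partitions

Our partitions come from entropic optimal transport. Differentiating the transport cost in the temperature is a known device [8], and information-constrained couplings are used to study Gaussian suprema in [14]. Prékopa's theorem was applied to choice probabilities in [6].

Fix $\theta_1,\dots,\theta_k\in X^*$ and weights $\pi_i>0$ with sum one, and put $\bar\theta=\sum_i\pi_i\theta_i$. For a probability measure $\sigma$ with finite first moment, $a\in\mathbb R^k$ and $b>0$, let
$$
F_\sigma(a,b)=\sum_i\pi_ia_i+\int b\log\sum_i\pi_ie^{(\theta_i(u)-a_i)/b}\,d\sigma(u).
$$
For $b=0$, replace the integrand by $\max_i(\theta_i(u)-a_i)$. Put $S_\sigma(b)=\inf_aF_\sigma(a,b)$.

**Lemma 2.4.**

(i) *For $b>0$ the infimum is attained. For a minimizer $a$, the functions*
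$$
g_i(u)=\frac{\pi_ie^{(\theta_i(u)-a_i)/b}}{\sum_j\pi_je^{(\theta_j(u)-a_j)/b}}
$$
*form a partition with $\sigma$-masses $\pi_i$, called the soft partition of $\sigma$ at temperature $b$. Its information $I_\sigma(b)$ satisfies*
$$
S_\sigma(0)-S_\sigma(\beta)=\int_0^\beta I_\sigma(b)\,db .
$$

(ii) *$S_\sigma(b)\ge\bar\theta(m_\sigma)$ for all $b\ge0$.*

(iii) *Suppose that $\theta_i-a_i=\max_j(\theta_j-a_j)$ on disjoint Borel sets $A_i$ with $\sigma(A_i)=\pi_i$. Then $S_\sigma(0)=F_\sigma(a,0)$.*

(iv) *If all $\|\theta_i\|\le1$ and $b>0$, then*
$$
S_\sigma(b)\le\bar\theta(m_\sigma)+\int\chi_b(\|u-m_\sigma\|)\,d\sigma,\qquad \chi_b(t)=\min\{2t,\ t^2/(2b)\}.
$$

*Proof.* (i) Adding a constant to all $a_i$ leaves $F_\sigma$ unchanged. If $\min_i a_i=a_j=0$, then
$$
F_\sigma(a,b)\ge\sum_i\pi_ia_i+\theta_j(m_\sigma)+b\log\pi_j,
$$
so a minimizer exists. The derivatives of the integrand are bounded, and
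$$
\partial_{a_i}F_\sigma=\pi_i-\int g_i\,d\sigma,\qquad \partial_bF_\sigma=-\sum_i\int g_i\log\frac{g_i}{\pi_i}\,d\sigma .
$$
The first identity gives the masses.

The function $F_\sigma$ is jointly convex in $(a,b)$, since its integrand is the perspective of a convex function. Hence $S_\sigma$ is convex. At each $b>0$ it is touched from above by the differentiable function $F_\sigma(a,\cdot)$, where $a$ is a minimizer at $b$. Therefore $S_\sigma'(b)=-I_\sigma(b)$. Finally,
$$
0\le F_\sigma(a,0)-F_\sigma(a,b)\le b\max_i\log(1/\pi_i),
$$
so $S_\sigma$ is continuous at zero.

(ii) Apply Jensen's inequality to the sum inside the logarithm.

(iii) For every $a'$ we have $F_\sigma(a',0)\ge\sum_i\int_{A_i}\theta_i\,d\sigma$, with equality at $a'=a$.

(iv) Take $a_i=\theta_i(m_\sigma)$. For numbers $|y_i|\le t$, Hoeffding's lemma and the trivial bound give $b\log\sum_i\pi_ie^{y_i/b}\le\sum_i\pi_iy_i+\chi_b(t)$. Apply this to $y_i=\theta_i(u-m_\sigma)$ and integrate. ∎

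**Lemma 2.5.** *Let $g,h$ be $\ell$-matched and let $b>0$. For each $c$, choose finitely many functionals and weights. Let $g^c$ be the corresponding soft partition of $\nu_c$ at temperature $b$, and $h^c$ that of $\mu_c$ at temperature $b/\ell$. Then $(g_cg^c_i)$ and $(h_ch^c_i)$ are $\ell$-matched.*

*Proof.* The masses agree by Lemma 2.4(i). Fix $c$ and $s$. The choice of $\omega$ gives
$$
\frac\omega b\,y+\frac{(1-\omega)\ell}b\,x=\frac{\omega}{sb}\,z,\qquad z=sy+(1-s)x .
$$
Hence the vector $\big(g^c_i(y)^\omega h^c_i(x)^{1-\omega}\big)_i$ is proportional to $\big(d_i\,e^{\omega\theta_i(z)/(sb)}\big)_i$, for constants $d_i>0$. Normalize the latter vector to have sum one, and call the result $q^c(z)$.

The former vector has sum at most one, by the arithmetic–geometric mean inequality. It is therefore bounded coordinatewise by $q^c(z)$. Thus $(q_cq_i^c)$ satisfies (2.3). ∎

The trivial pair $g=h=(1)$ is matched. Lemmas 2.3 and 2.5 therefore give, for any functionals and weights,
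$$
I_\nu(b)\le I_\mu(b/\ell)+\frac{D(\nu)}{\ell-1}. \tag{2.4}
$$

## 3. Estimates for the evidence

Integrating (2.4) over the temperature gives an upper bound on exponential integrals.

**Theorem 3.1.** *Let $T\subset X^*$ be bounded and contain a point where $\Lambda$ is finite. Put*
$$
f_T(u)=\sup_{\theta\in T}\{\theta(u)-\Lambda(\theta)\},\qquad w(T)=\int\sup_{\theta\in T}\theta(u-m)\,d\mu(u).
$$
*Then, for $0<\lambda<1$,*
$$
\log\int e^{\lambda f_T}d\mu\le\frac{\lambda}{1-\lambda}\,w(T).
$$

*Proof.* By separability and monotone convergence, we may assume that $T=\{\theta_1,\dots,\theta_k\}$ and that all $a_i=\Lambda(\theta_i)$ are finite. Let $\nu\propto e^{\lambda f_T}\mu$. Since $\int e^{f_T}d\mu\le k$, we have $D(\nu)<\infty$, and
$$
\log\int e^{\lambda f_T}d\mu=\lambda\int f_T\,d\nu-D(\nu). \tag{3.1}
$$
Let $\pi_i$ be the $\nu$-probability that $i$ is the first index attaining the maximum in $f_T$. Discard indices of weight zero. Lemma 2.4(iii) and Gibbs' inequality give, respectively,
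$$
S_\nu(0)=\sum_i\pi_ia_i+\int f_T\,d\nu,\qquad S_\nu(1)\le F_\nu(a,1)\le\sum_i\pi_ia_i+D(\nu).
$$
Set $\ell=1/(1-\lambda)$ and integrate (2.4) over $0<b<1$:
$$
\int f_T\,d\nu-D(\nu)\le S_\nu(0)-S_\nu(1)\le\ell\big(S_\mu(0)-S_\mu(1/\ell)\big)+\frac{D(\nu)}{\ell-1}.
$$
Testing $S_\mu(0)$ with the vector $(\theta_i(m))_i$ and using Lemma 2.4(ii) shows that $S_\mu(0)-S_\mu(1/\ell)\le w(T)$. Hence $\int f_T\,d\nu\le\ell w(T)+D(\nu)/\lambda$. Substitute this into (3.1). ∎

The lower bound needs more than one splitting. We refine matched partitions until further refinement gains almost nothing. This shows that every measure of finite relative entropy consists of a low-information shift and a fluctuation dominated by the dilated prior.

The statement is in the spirit of the decompositions in [9, 3]. The passage from transport costs to convex order follows the idea of [21].

**Theorem 3.2.** *Let $D(\nu)<\infty$ and $L>1$. There are integrable random vectors $Y\sim\nu$ and $W$ such that*
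$$
I(Y;W)\le\frac{4L}{(L-1)^2}\,D(\nu)
$$
*and, for every continuous convex function $\varphi$,*
$$
\mathbb E\,\varphi(Y-W)\le\int\varphi(L(u-m))\,d\mu(u). \tag{3.2}
$$
*In particular, $\mathbb EW=m_\nu$.*

*Proof.* Translate both measures so that $m=0$. Put $\ell=(L+1)/2$, so that $1<\ell<L$.

*Step 1: a nearly optimal pair.* For an $\ell$-matched pair define
$$
\Gamma(g,h)=I_\nu(g)-\frac L\ell\, I_\mu(h).
$$
This vanishes for the trivial pair and is bounded above by Lemma 2.3. Given $\delta>0$, choose a pair with $\Gamma(g,h)\ge\max\{0,\sup\Gamma-\delta\}$. Then $I_\mu(h)\le(\ell/L)I_\nu(g)$, and Lemma 2.3 gives
$$
I_\nu(g)\le\frac{D(\nu)}{(1-\ell/L)(\ell-1)}=\frac{4L}{(L-1)^2}D(\nu). \tag{3.3}
$$
Let $Y\sim\nu$, let $C$ be its label under $g$, and set
$$
z_c=m_{\nu_c}-Lm_{\mu_c},\qquad W_\delta=z_C .
$$
By data processing, $I(Y;W_\delta)$ is also bounded by the right side of (3.3).

*Step 2: comparison of the pieces.* Let $\varphi=\max_i(\theta_i-a_i)$ be polyhedral, scaled so that all $\|\theta_i\|\le1$. For each $c$, let $\pi^c_i$ be the $\nu_c$-probability that $i$ is the first maximizing index for $\varphi(u-z_c)$. Discard indices of weight zero, and refine $(g,h)$ with these functionals and weights as in Lemma 2.5.

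The refinement increases $\Gamma$ by at most $\delta$. By (2.2), for every $b>0$,
$$
\sum_c\pi_c\Big(I_{\nu_c}(b)-\frac L\ell I_{\mu_c}(b/\ell)\Big)\le\delta .
$$
Integration over $0<b<\beta$ yields
$$
\sum_c\pi_c\big(S_{\nu_c}(0)-S_{\nu_c}(\beta)\big)\le L\sum_c\pi_c\big(S_{\mu_c}(0)-S_{\mu_c}(\beta/\ell)\big)+\delta\beta. \tag{3.4}
$$
Put $t_c=\sum_i\pi^c_i\big(a_i-L\theta_i(m_{\mu_c})\big)$. Apply Lemma 2.4(iii) with the vector $(a_i+\theta_i(z_c))_i$, and then Lemma 2.4(iv), to get
$$
S_{\nu_c}(0)-S_{\nu_c}(\beta)\ge\int\varphi(u-z_c)\,d\nu_c+t_c-\int\chi_\beta(\|u-m_{\nu_c}\|)\,d\nu_c .
$$
Testing $S_{\mu_c}(0)$ with $(a_i/L)_i$ and using Lemma 2.4(ii) gives
$$
L\big(S_{\mu_c}(0)-S_{\mu_c}(\beta/\ell)\big)\le\int\varphi(Lu)\,d\mu_c+t_c .
$$
The terms $t_c$ cancel in (3.4), leaving
$$
\mathbb E\varphi(Y-W_\delta)\le\int\varphi(Lu)\,d\mu+\delta\beta+\mathbb E\chi_\beta\big(\|Y-\mathbb E[Y\mid C]\|\big). \tag{3.5}
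$$
Note that $W_\delta$ does not depend on $\varphi$ or $\beta$.

*Step 3: passage to the limit.* The conditional expectations of an integrable random vector with a fixed law form a uniformly integrable family. They are also tight. Indeed, approximating the vector in $L^1$ by a simple function makes all of them uniformly $L^1$-close to vectors with values in one compact set.

This applies to $m_{\nu_C}$ and $m_{\mu_C}$. Hence $(Y,W_\delta)$ is tight and uniformly integrable. Moreover, the last term of (3.5) tends to zero as $\beta\to\infty$, uniformly in $\delta$.

Let $(Y,W)$ be a limit in law along a sequence $\delta\to0$. The information bound persists by lower semicontinuity. Letting first $\delta\to0$ and then $\beta\to\infty$ in (3.5) proves (3.2) for polyhedral $\varphi$. Monotone convergence gives the general case, and linear $\varphi$ give $\mathbb EW=\mathbb EY$. ∎

We deduce a substitute for the Cameron–Martin formula. For Gaussian measures, that formula and Jensen's inequality give the next estimate with both $L$ and $K_L$ replaced by one.

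**Theorem 3.3.** *Let $\Phi$ be continuous, convex and bounded below. For all $x\in X$ and $L>1$,*
$$
-\log\int e^{-\Phi}d\mu\le\int\Phi\big(x+L(u-m)\big)\,d\mu(u)+K_LR(x).
$$

*Proof.* We may assume that $\Phi\ge0$ and that the integral on the right, which we call $J$, is finite. Put $\Psi(v)=\Phi(x+v)$ and
$$
H(z)=-\log\int e^{-\Psi(u-z)}d\mu(u).
$$
The function $H$ is finite and continuous. It is convex by (F2) when $\Psi$ is polyhedral and nonnegative, and hence in general by approximation.

Let $D(\nu)<\infty$. Take $(Y,W)$ from Theorem 3.2, and let $\nu^z$ be the law of $Y$ given $W=z$. Gibbs' inequality gives
$$
H(z)\le D(\nu^z)+\int\Psi(u-z)\,d\nu^z(u).
$$
Since $\mathbb ED(\nu^W)=D(\nu)+I(Y;W)\le K_LD(\nu)$, Jensen's inequality and (3.2) imply
$$
H(m_\nu)\le\mathbb EH(W)\le K_LD(\nu)+J .
$$
Lemma 2.1, applied to $(H-J)/K_L$, gives $H(x)\le K_LR(x)+J$. This is the assertion. ∎

We can now prove the main result.

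**Theorem 3.4.** *Let $\Phi:X\to\mathbb R$ be $\alpha$-Lipschitz, where $\alpha>0$, and let $Z=\int e^{-\Phi}d\mu\in(0,\infty]$. For every $L>1$,*
$$
\inf_X\Big\{\Phi+\Big(1-\frac1L\Big)R\Big\}-L\alpha M\ \le\ -\log Z\ \le\ \inf_X\{\Phi+K_LR\}+L\alpha M .
$$

*Proof.* For the right inequality, apply Theorem 3.3 at $x$ to the convex majorant $\Phi(x)+\alpha\|\cdot-x\|$, and take the infimum over $x$.

For the left inequality, put $\lambda=1-1/L$ and $\beta=\alpha/\lambda$. We may assume that $V_\lambda=\inf(\Phi+\lambda R)$ is finite. The function
$$
G(u)=\inf_x\{R(x)+\beta\|u-x\|\}
$$
is finite, convex, $\beta$-Lipschitz and at most $R$. Its subgradients lie in $T=\{\|\theta\|\le\beta\}$, so Lemma 2.1 gives $G\le f_T$. For all $u$ and $x$,
$$
\Phi(u)\ge\Phi(x)-\alpha\|u-x\|\ge V_\lambda-\lambda\big(R(x)+\beta\|u-x\|\big).
$$
Thus $-\Phi\le\lambda f_T-V_\lambda$. Since $w(T)=\beta M$, Theorem 3.1 gives $\log Z\le L\alpha M-V_\lambda$. ∎

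**Corollary 3.5.** *If in addition $\Phi\ge0$, then (1.1) holds. Its left inequality remains true when $V$ is replaced by any number in $[0,V]$.*

*Proof.* Put $w=\alpha M$. For $0\le v\le V$, Theorem 3.4 gives
$$
(1-1/L)v-Lw\le-\log Z\le K_LV+Lw.
$$
On the left, take $L=\sqrt{v/w}$ if $v>w$, and otherwise use $Z\le1$. On the right, take $L=2+2\sqrt{V/w}$, and for $V>0$ use $K_L-1\le4/(L-2)$. ∎

**Corollary 3.6 (large deviations).** *Let $0<\delta<1$ and $r=M/\delta^2$. For a Borel set $A$, let $A^+$ be its open $r$-neighbourhood, and let $A^-$ be the set of centres of open $r$-balls contained in $A$. Then*
$$
(1-\delta)^2\inf_{A^+}R\ \le\ -\log\mu(A)\ \le\ \frac{(1+\delta)^2}{(1-\delta)^3}\Big(\inf_{A^-}R+\log2\Big).
$$

*Proof.* Assume that $A$ is nonempty. We use Theorem 3.4 with $L=1/\delta$, so that $LM=\delta r$.

For a finite $p$ with $0<p\le\inf_{A^+}R$, take $\Phi=\alpha\operatorname{dist}(\cdot,A)$ with $\alpha r=(1-\delta)p$. Then $\Phi+(1-\delta)R\ge(1-\delta)p$ everywhere. Hence $\mu(A)\le Z\le e^{-(1-\delta)^2p}$.

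For $x\in A^-$ with $R(x)<\infty$, take $\Phi=\alpha\|\cdot-x\|$ with $(1-\delta)\alpha r=K_LR(x)+\log2$. Then
$$
2e^{-\alpha r}=e^{-K_LR(x)-\delta\alpha r}\le Z\le\mu(A)+e^{-\alpha r}.
$$
So $-\log\mu(A)\le\alpha r$. It remains to note that $K_L=(1+\delta)^2/(1-\delta)^2\ge1$. ∎

**Remark 1.** The factor $1-1/L$ in Theorem 3.4 cannot be replaced by one, whatever finite additive error is allowed. Let $\mu=\mathrm{Exp}(1)$ and $T=[0,1)$. Then $f_T(u)=u-1-\log u$ for $u\ge1$. The potential $\Phi=-f_T$ is $1$-Lipschitz and satisfies $\Phi+R\ge0$, but $Z=\infty$.

The order $1/L$ in Theorem 3.2 is also optimal as $L\to\infty$. For the same $\mu$, let $\nu$ be exponential with mean $5L$, so that $D(\nu)\le5L$. Condition (3.2) forces $\mathbb E(Y-W)^2\le L^2$. The Gaussian maximum entropy bound then gives
$$
I(Y;W)\ge1+\log(5L)-\tfrac12\log(2\pi eL^2)\ge1\ge D(\nu)/(5L).
$$

**Remark 2.** Apply Corollary 3.6 with $\delta=1/2$ to disjoint balls. It shows that $\{R\le p\}$ contains at most $(2e^p)^{18}$ points at mutual distances at least $8M$. For symmetric $\mu$ and $p\ge3$, this sublevel set is comparable to the $L_p$-centroid body [12]. The bound is therefore of the form proposed in [16] as the generalized dual Sudakov minoration.

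## 4. Practical considerations and examples

### 4.1. Tails of the norm

In this subsection we translate $\mu$ so that $m=0$. Define the weak tails and weak moments
$$
\tau(t)=\sup_{\|\theta\|\le1}\mu(\theta>t),\qquad \sigma_p=\sup_{\|\theta\|\le1}\|\theta\|_{L^p(\mu)}.
$$
They are trivial lower bounds for the tails and moments of $\|u\|$. They are also nearly upper bounds, however quickly the tails decay.

**Corollary 4.1.** *For $0<\varepsilon<1$, $t\ge0$ and $p\ge2$,*
$$
\mu\big(\|u\|>t+98M/\varepsilon^2\big)\le6\,\tau((1-\varepsilon)t),
$$
$$
\Big(\int\|u\|^pd\mu\Big)^{1/p}\le\frac{(54p)^{1/p}}{1-\varepsilon}\,\sigma_p+\frac{98M}{\varepsilon^2}.
$$

*Proof.* Put $\delta=\varepsilon/7$, $r=M/\delta^2$ and $P=\inf\{R(x):\|x\|>t+r\}$. Corollary 3.6 gives $\mu(\|u\|>t+2r)\le e^{-(1-\delta)^2P}$.

If $\|x\|>t+r$, the $r$-ball about $x$ lies in $\{\theta>t\}$ for a norming functional $\theta$ of $x$. The other half of Corollary 3.6 therefore gives $e^{-P}\le2\tau(t)^{(1-\delta)^3/(1+\delta)^2}$. Since $(1-\delta)^5/(1+\delta)^2\ge1-\varepsilon$,
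$$
\mu(\|u\|>t+2r)\le2\tau(t)^{1-\varepsilon}.
$$
Convexity of $\mu$ and the bound $\mu(\theta\ge0)\ge1/e$ imply
$$
\tau(t)^s\le e\,\tau(st)\qquad(0<s\le1). \tag{4.1}
$$
Taking $s=1-\varepsilon$ proves the first assertion.

Markov's inequality gives $\tau(t)\le\min\{1,(\sigma_p/t)^p\}$. For $t\ge e\sigma_p$, (4.1) with $s=e\sigma_p/t$ gives $\tau(t)\le e^{-(p-1)t/(e\sigma_p)}$. Splitting the integral at $\sigma_p$ and $e\sigma_p$, we find
$$
\int_0^\infty pt^{p-1}\tau(t)\,dt\le\sigma_p^p\Big(1+p+pe^p\int_1^\infty(ve^{-v})^{p-1}dv\Big)\le(1+p+e^2p)\,\sigma_p^p\le9p\,\sigma_p^p .
$$
Now integrate the first assertion and apply Minkowski's inequality. ∎

**Corollary 4.2.** *Let $\kappa_*=\inf_{\|\theta\|=1}\sup\{s\ge0:\Lambda(s\theta)<\infty\}$. For $\kappa>0$, the integral $\int e^{\kappa\|u\|}d\mu$ is finite if and only if $\kappa<\kappa_*$. For $0<\kappa<s<\kappa_*$,*
$$
\log\int e^{\kappa\|u\|}d\mu\le\frac\kappa s\sup_{\|\theta\|\le s}\Lambda(\theta)+\frac{\kappa sM}{s-\kappa}<\infty .
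$$

*Proof.* Suppose that $\theta_n\to\theta$ weak\* and that $\Lambda(t\theta)<\infty$ for some $t>1$. The variables $\theta_n-\theta$ have convex laws and tend to zero pointwise. By (F1) and Hölder's inequality,
$$
\limsup_n\Lambda(\theta_n)<\infty. \tag{4.2}
$$
Dual balls are weak\* sequentially compact, so $\Lambda$ is bounded on $T=\{\|\theta\|\le s\}$ for $s<\kappa_*$. The estimate follows from Theorem 3.1 with $\lambda=\kappa/s$, because $f_T(u)\ge s\|u\|-\sup_T\Lambda$.

Conversely, suppose that $\int e^{\kappa\|u\|}d\mu<\infty$. An integrable log-concave function on the line decays exponentially. Hence each $\theta$ with $\|\theta\|\le\kappa$ satisfies $\Lambda(t\theta)<\infty$ for some $t>1$. If $\kappa_*\le\kappa$, there would be $\theta_n$ with $\limsup\|\theta_n\|\le\kappa$ and $\Lambda(\theta_n)=\infty$. A weak\* convergent subsequence would contradict (4.2). ∎

In particular, a convex prior never has a largest admissible $\kappa$.

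### 4.2. Location of the posterior

When $V$ is large compared with $\alpha M$, the variational problem also locates the posterior.

**Corollary 4.3.** *Let $\Phi\ge0$ be $\alpha$-Lipschitz and let $0<\eta\le1$. Suppose that $V=\inf(\Phi+R)\ge1000\,\alpha M/\eta^2$, and put $E=\{\Phi+R\le(1+\eta)V\}$. Then*
$$
\mu^y\big(\operatorname{dist}(u,E)\ge200M/\eta\big)\le e^{-\eta V/2}.
$$

*Proof.* Let $A$ be the event in question, assumed nonempty. Put $r=200M/\eta$ and
$$
\Phi'=\Phi+(\eta V/r)\operatorname{dist}(\cdot,A).
$$
Then $\Phi'+R\ge(1+\eta)V$ both on and off $E$. The Lipschitz constant $\alpha'=\alpha+\eta V/r$ satisfies $\alpha'M\le0.006\,\eta^2V$. Since $\mu^y(A)\le Z^{-1}\int e^{-\Phi'}d\mu$, Corollary 3.5 applied to $\Phi'$ and to $\Phi$ gives
$$
\log\mu^y(A)\le\eta V\big(-1+2\sqrt{0.012}+4\sqrt{0.001}+0.002\big)\le-\eta V/2.\qquad∎
$$

### 4.3. Gaussian noise

For Gaussian noise and a Lipschitz forward map, it is $\sqrt\Phi$ that is Lipschitz.

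**Corollary 4.4.** *Suppose that $\sqrt\Phi$ is $\alpha$-Lipschitz and that $V=\inf(\Phi+R)>0$. Put $M_2^2=\int\|u-m\|^2d\mu$ and $\eta=(\alpha M_2/\sqrt V)^{1/2}$. If $0<\eta\le1/4$, then*
$$
(1-3\eta)V\le-\log Z\le(1+10\eta)V .
$$

*Proof.* The minorant $\min\{\Phi,V\}$ is $2\alpha\sqrt V$-Lipschitz and has the same variational value $V$. Corollary 3.5 gives $-\log Z\ge(1-2\sqrt2\,\eta)V$.

Next apply Theorem 3.3, with $L=1/\eta$, to the convex majorant $(\sqrt{\Phi(x)}+\alpha\|\cdot-x\|)^2$. This gives
$$
-\log Z\le\big(\sqrt{\Phi(x)}+\eta\sqrt V\big)^2+K_LR(x).
$$
Along a minimizing sequence for $\Phi+R$, we obtain $-\log Z\le(K_L+2\eta+\eta^2)V\le(1+10\eta)V$. ∎

### 4.4. Example 1: $\ell^1$-regularization

Let $\mu$ be the standard Laplace product measure on $\mathbb R^n$. Put $\mathcal G(u)=n^{-1/2}\sum_ku_k$, and use the norm $\|u\|=|\mathcal G(u)|+n^{-1/2}|u|_2$. Then $M<3$.

A datum $t>0$ observed with Laplace noise of scale $t^{-2}$ gives $\Phi(u)=t^2|t-\mathcal G(u)|$, so we may take $\alpha=t^2$. Since $\varrho(v)\le v^2/4$, the vector with all coordinates $t/\sqrt n$ shows that $V\le t^2/4$. By (1.1), $-\log Z\le10t^2$.

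On the other hand, $|u|_1\ge\sqrt n\,|\mathcal G(u)|$, so $\min(\Phi+|\cdot|_1)=t^3$ when $n\ge t^4$. With the $\ell^1$ norm in place of $R$, (1.1) would give $-\log Z\ge t^3-2\sqrt3\,t^{5/2}$. This is false for large $t$.

### 4.5. Example 2: series priors and porous medium flow

Let $u=\sum_k\gamma_k\xi_kx_k$ converge almost surely in $X$, where $\gamma_kx_k\ne0$ and the $\xi_k$ are independent with convex laws. Put $\kappa_k=\sup\{s:\mathbb Ee^{s|\xi_k|}<\infty\}$. Then
$$
\kappa_*=\inf_k\frac{\kappa_k}{|\gamma_k|\,\|x_k\|}.
$$
To see this, let $s>0$ be below the infimum and let $\|\theta\|=1$. Every partial sum of $\theta(u)$ has a finite exponential moment of order $s$. By (F1), so does a sufficiently late remainder, and independence gives $\Lambda(s\theta)<\infty$.

If $s$ exceeds the infimum, choose $k$ with $s|\gamma_k|\|x_k\|>\kappa_k$ and a norming functional $\theta$ of $x_k$. By independence, one of $\Lambda(\pm s\theta)$ is infinite.

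In Example 2 all $\kappa_k$ equal one. Thus, in any separable Banach space in which that series converges almost surely, the admissible exponents are exactly $\kappa<\inf_k k^2/\|\psi_k\|$.

### 4.6. Example 3: the need for convexity

If $\|\theta\|\le s$, at most $n^2s^2$ of the orthonormal vectors satisfy $|\theta(v)|>1/n$. Hence
$$
\mathbb E\big[e^{\theta(u)}\mid n\big]\le e+n^2s^2e^{sn-n^2}.
$$
So $\Lambda$ is bounded on every ball, and $R$ grows faster than any multiple of the norm. Nevertheless, $\mathbb Ee^{\|u\|}=\infty$. The conclusions of Theorem 3.4 and Corollary 4.2 therefore fail for this prior, although it has exponential tails.

## 5. Closing remarks

At distances large compared with its mean radius, a convex prior is described by its Cramér transform, with relative error tending to zero uniformly over priors and spaces. The proof uses no basis, independence, symmetry or quasi-invariance.

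The estimates are informative when the data lie in the tails of the prior, in the sense that $V\gg\alpha M$. They do not describe the small-noise limit for typical data, which depends on scales below $M$. We have not determined whether the enlargement $M/\delta^2$ in Corollary 3.6 has the optimal order in $\delta$. Nor have we proved the infimum convolution conjecture of [12], which allows no error term involving $M$.
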